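# On the Measurement Bound of Sparse Estimation with Sensing Matrix Perturbation: When Perturbation Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

No fixed sensing matrix with $o(n)$ rows allows every $\mathbf x\in\mathbb R^n$ to be estimated with an $\ell_2$ error comparable to its best $s$-term approximation error. The known remedy is a random matrix whose realization is given to the estimator. This paper shows that an *unknown perturbation* of a fixed matrix can also remove this barrier, and determines which perturbations do so.

The entries are perturbed independently, with a sub-Gaussian law that may depend on how the entry is set, and a small error proportional to $\|\mathbf x\|_{\ell_2}$ is tolerated. Let $k_0$ be the first order, and $k_1$ the first odd order, at which a cumulant of the perturbation depends on the setting. The least number of measurements is shown to be of order

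- $n$, if there is no such odd order, which covers all Gaussian and all identically distributed perturbations;
- $s^{k_0}\log n+s^{k_1}$, if $k_1$ is finite, every setting is noisy, and $n$ exceeds a fixed power of $s$;
- $s\log(en/s)$, if $k_1$ is finite and some setting is noiseless.

The last order cannot be improved by revealing the perturbation, and a polynomial-time estimator attains it. As a consequence, on $\ell_p$ balls with $1<p<2$, perturbed measurements can beat the best exact measurements by a polynomial factor.

## 1 Introduction

In compressive sensing a vector $\mathbf x\in\mathbb R^n$ is estimated from $m\ll n$ linear measurements. A physical system does not realize its nominal sensing matrix $\mathbf A$ exactly, so the observation is
$$\mathbf y=(\mathbf A+\mathbf E)\mathbf x+\mathbf n,\tag{1}$$
where $\mathbf E$ is an unknown perturbation and $\mathbf n$ is measurement noise. Most studies of matrix uncertainty bound the damage it causes or design estimators that limit this damage [2–4].

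Tang, Chen and Gu [1] observed that $\mathbf E$ also carries information. When its entries are i.i.d. Gaussian, the variance of $\mathbf E\mathbf x$ reveals the norm of $\mathbf x$, which lowers the constrained Cramér–Rao bound (CCRB). For $s$-sparse signals and matrices of restricted isometry type, they found a relative gain of order at most $1/s$. This raises the question whether a perturbation can ever achieve something that exact measurements cannot.

A classical barrier provides a test. Let $\mathbf x_{[s]}$ be a best $s$-term approximation of $\mathbf x$. Cohen, Dahmen and DeVore [5] proved that a fixed matrix allows
$$\|\hat{\mathbf x}-\mathbf x\|_{\ell_2}\le C_0\|\mathbf x-\mathbf x_{[s]}\|_{\ell_2}\quad\text{for all }\mathbf x$$
only if $m$ is proportional to $n$. The large Gelfand widths of $\ell_p$ balls, $1<p<2$, express the same obstruction [6].

For a random matrix that is independent of $\mathbf x$, order $s\log(en/s)$ measurements are sufficient and necessary [5, 7, 8]. Later work has improved the failure probability and the decoding time [9–11]. In all these results the estimator knows the realized matrix, while the signal must not depend on it. The guarantee fails if signals can be chosen adaptively from earlier outputs [12].

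Some information can be extracted without the realized matrix. Norms can be estimated from stable random projections [13], in particular through the empirical characteristic function [14]. With a known matrix, second-order statistics are also known to help support recovery [15]. However, it does not appear to be known whether the barrier of [5] can be passed when the signal may depend on everything that the estimator knows in advance.

The main contribution of this work is an answer for independent perturbations: the order of the required number of measurements is determined by two cumulant indices and by the presence of a noiseless setting. The main new tool is a uniform concentration property of sparse binary matrices for products along rows.

Section 2 describes the model. Section 3 states the classification and gives the lower bounds, and Section 4 constructs the estimators. Section 5 treats examples and compressible signals, and Section 6 concludes. The longer proofs are in the Appendices.

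### Notation

The unit matrix is $\mathbf U$, with columns $\mathbf e_j$, and $\|\cdot\|$ is the $\ell_2$ norm. A set used as a subscript selects entries of a vector or columns of a matrix. The sorted magnitudes of $\mathbf x$ are $x_1^*\ge\dots\ge x_n^*$, and $|\mathbf x|$ is the vector of magnitudes. The $k$th cumulant is $\kappa_k$, and $\mathbb D$ is the closed complex unit disk. The positive constants $c,C$ may change from line to line and never depend on $n,s,\mathbf x,\sigma_n$. Equality up to such constants is written $\asymp$.

## 2 Problem Setting

A *state* is a probability law on $\mathbb R$. It describes the value that a matrix entry takes under one setting of the hardware. A *device* is a family $\mathcal D$ of states, and a *design* assigns a state $\mu_{ij}\in\mathcal D$ to each entry of an $m\times n$ matrix.

The realized matrix $\boldsymbol\Phi$ has independent entries $\Phi_{ij}\sim\mu_{ij}$. The observation is (1) with $\mathbf A=\mathbb E\boldsymbol\Phi$, $\mathbf E=\boldsymbol\Phi-\mathbf A$, and independent noise $\mathbf n\sim\mathcal N(0,\sigma_n^2\mathbf U)$. The estimator knows $\mathbf y$ and the design, but not $\mathbf E$. The model of [1] is the device $\{\mathcal N(a,\sigma_e^2):a\in\mathbb R\}$. A point mass is called a *noiseless state*.

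**Assumption 1.**

(a) There is $\bar\sigma$ such that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\bar\sigma^2\lambda^2/2}$ for all real $\lambda$ and all $X\sim\mu\in\mathcal D$.

(b) Two of the states have different means.

(c) Either some state is noiseless, or all variances are at least some $\underline\sigma^2>0$.

Part (c) is automatic for finite devices.

Fix $C_0\ge1$ and $\delta\in(0,1/4]$. Let $m^*(n,s)$ be the least $m$ for which some design and some, possibly randomized, estimator satisfy, when $\sigma_n=0$,
$$\Pr\big\{\|\hat{\mathbf x}-\mathbf x\|\le C_0\|\mathbf x-\mathbf x_{[s]}\|+\delta\|\mathbf x\|\big\}\ge0.9\qquad\text{for every }\mathbf x\in\mathbb R^n.\tag{2}$$
A term $\delta\|\mathbf x\|$ has to be allowed in general, because the noise $\mathbf E\mathbf x$ scales with the signal. As in [1], both $\mathbf A$ and $\mathbf x$ are deterministic. Thus $\mathbf x$ may depend on the design and the estimator, but not on the realization of $\mathbf E$.

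With the convention $\min\emptyset=\infty$, define
$$k_0=\min\{k\ge2:\kappa_k\text{ is not constant on }\mathcal D\},$$
$$k_1=\min\{k\ge3\text{ odd}:\kappa_k\text{ is not constant on }\mathcal D\}.$$

## 3 The Measurement Bound

**Theorem 1.** Let Assumption 1 hold and $2\le s\le n$. The following hold with constants depending only on $\mathcal D$, $C_0$ and $\delta$.

1. If $k_1=\infty$, then $m^*(n,s)\asymp n$.
2. If $k_1<\infty$ and no state is noiseless, then $m^*(n,s)\asymp s^{k_0}\log n+s^{k_1}$ for $n\ge s^{8k_1}$. The upper bound holds for all $n$.
3. If $k_1<\infty$ and some state is noiseless, then $m^*(n,s)\asymp s\log(en/s)$.

In the second case, $s^{k_0}\log n$ is the cost of locating the large entries, and $s^{k_1}$ is the cost of finding their signs. The lower bounds are given next, and the proof is completed in Section 4.3.

### 3.1 Perturbations That Do Not Help

The following observation underlies the barrier of [5].

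**Lemma 1.** Let $\mathbf f_1,\dots,\mathbf f_N$ be orthonormal, and let $\mathcal W$ be a subspace of their span of codimension at most $r$. Then there are $j$ and $\mathbf h\in\mathcal W$ with $\|\mathbf h\|\le1$ and $\|\mathbf h-\mathbf f_j\|^2\le r/N$.

*Proof.* The squared distances of the $\mathbf f_j$ from $\mathcal W$ sum to the codimension. Project the nearest $\mathbf f_j$ onto $\mathcal W$. ∎

The lemma will be used with $\mathbf f_j=(\mathbf e_{2j-1}-\mathbf e_{2j})/\sqrt2$. Vectors in the span of these are called *paired*.

**Theorem 2.** Let Assumption 1(a) hold and $k_1=\infty$. For every design there is a paired vector $\mathbf h$, within distance $\eta=(m/\lfloor n/2\rfloor)^{1/2}$ of some $\mathbf f_j$, such that $\mathbf h$ and $-\mathbf h$ give the same law of $\mathbf y$. For $s\ge2$, condition (2) therefore implies
$$m\ge\lfloor n/2\rfloor\,(1-\delta)^2/(C_0+1)^2 .$$

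*Proof.* Lemma 1 gives such a paired $\mathbf h$ with $\mathbf A\mathbf h=0$. All odd cumulants of $E_{i,2j-1}-E_{i,2j}$ vanish. This variable is determined by its moments, so it is symmetric. Hence the entries of $\mathbf E\mathbf h$ are independent and symmetric, and $\pm\mathbf h$ give the same law.

Under (2), some value of $\hat{\mathbf x}$ must then be accurate for both signals. This gives $\|\mathbf h\|\le C_0\eta+\delta\|\mathbf h\|$. Since $\|\mathbf h\|\ge1-\eta$, it follows that $1-\delta\le(C_0+1)\eta$. ∎

Exact measurements with an arbitrary real matrix are a special case. The allowance $\delta\|\mathbf x\|$ alone therefore does not remove the barrier.

### 3.2 Lower Bounds for the Other Devices

**Theorem 3.** Suppose that (2) holds and $2\le s\le n$.

(a) For every device, $m\ge cs\log(en/s)$, even if $\mathbf E$ is revealed to the estimator.

(b) In the second case of Theorem 1, $m\ge c(s^{k_0}\log n+s^{k_1})$ for $n\ge s^{8k_1}$.

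*Proof.* The proof is given in Appendix A. ∎

Part (a) adapts the channel capacity argument of [8]. In part (b), the large entries are hidden in the kernel of $\mathbf A$, and a weak random tail of the signal smooths the perturbation. The information that remains is controlled by the first unmatched cumulant.

## 4 The Estimators

Both estimators repeat each nominal row a fixed number of times and combine the measurements so that $\mathbf A\mathbf x$ cancels. They use only the perturbation term. The following standard lemma converts their error bounds into (2).

**Lemma 2.** If $\|(\tilde{\mathbf x}-\mathbf x)_S\|\le\Delta$ for all $|S|\le s$, then $\|\tilde{\mathbf x}_{[s]}-\mathbf x\|\le\|\mathbf x-\mathbf x_{[s]}\|+3\Delta$.

*Proof.* Let $S$ and $T$ index the $s$ largest entries in magnitude of $\mathbf x$ and $\tilde{\mathbf x}$. From $\|\tilde{\mathbf x}_{S\setminus T}\|\le\|\tilde{\mathbf x}_{T\setminus S}\|$ one gets $\|\mathbf x_{S\setminus T}\|\le\|\mathbf x_{T\setminus S}\|+2\Delta$. Hence $\|\mathbf x_{T^c}\|\le\|\mathbf x_{S^c}\|+2\Delta$. The error on $T$ is at most $\Delta$. ∎

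### 4.1 General Devices

The $k$th cumulant of $(\mathbf E\mathbf x)_i$ is $\sum_j\kappa_k(\mu_{ij})x_j^k$ for $k\geq2$. It is a linear measurement of the entrywise $k$th power of $\mathbf x$. Using order $k_0$ for the locations and order $k_1$ for the signed values gives the following result.

**Theorem 4.** Let Assumption 1(a) hold, $k_1<\infty$ and $\delta>0$. There are a design with $m\le C(s^{k_0}\log n+s^{k_1})$ and a polynomial-time estimator such that, for every $\mathbf x$ and $\sigma_n$, with probability at least $0.9$,
$$\max_{|S|\le s}\|(\tilde{\mathbf x}-\mathbf x)_S\|^2\le\delta^2(\|\mathbf x\|^2+\sigma_n^2).$$

*Proof.* The proof is given in Appendix B. ∎

### 4.2 Devices with a Noiseless State

A noiseless state allows the perturbation to be confined to a sparse pattern. A stronger bound then holds, and only a finite variance is needed.

**Theorem 5.** Suppose that $\mathcal D$ contains a noiseless state and a state whose centered error $\xi$ is not symmetric and has variance $\sigma_e^2<\infty$. Let $\alpha\in(0,1)$ and $2\le s\le n$. There are a design with $m\le Cs\log(en/s)$ and an estimator such that, for every $\mathbf x$ and $\sigma_n$, with probability at least $1-1/(10n)$,
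$$\|\hat{\mathbf x}-\mathbf x\|^2\le C\sum_{l=1}^n\min\{1,(l/s)^\alpha\}\,(x_l^*)^2+Cs\frac{\sigma_n^2}{\sigma_e^2},\tag{3}$$
$$\|(\hat{\mathbf x}-\mathbf x)_S\|^2\le C\Big(\frac{|S|}{s}\Big)^{\frac\alpha{1+\alpha}}\Big(\|\mathbf x\|^2+s\frac{\sigma_n^2}{\sigma_e^2}\Big)\quad\text{for all }S.\tag{4}$$
If instead $\xi$ is symmetric with $0<\sigma_e^2<\infty$, the same bounds hold for an estimator of $|\mathbf x|$. The constants depend only on $\alpha$ and the law of $\xi/\sigma_e$.

The idea is that the squared $\ell_2$ norm of $\mathbf x$ is the $\ell_1$ norm of its entrywise square, and fixed sparse matrices do allow recovery in $\ell_1$ [16]. To obtain signs and the optimal number of rows, characteristic functions are used in place of variances. They multiply along a row, so a matrix property for products is required.

Let $2\le K\le n$ and $\mathbf B\in\{0,1\}^{M\times n}$. For $\mathbf F\in\mathbb C^M$ define $\mathcal B\mathbf F\in\mathbb C^{n+1}$ by
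$$(\mathcal B\mathbf F)_0=\frac1M\sum_iF_i,\qquad(\mathcal B\mathbf F)_j=\frac KM\sum_iB_{ij}F_i\quad(1\le j\le n).$$
For $\mathbf a\in\mathbb D^n$ put
$$F_i(\mathbf a)=\prod_{l:B_{il}=1}a_l,\qquad P_0(\mathbf a)=\prod_l\Big(1-\frac{1-a_l}K\Big),\qquad P_j(\mathbf a)=a_j\prod_{l\ne j}\Big(1-\frac{1-a_l}K\Big).$$
Thus $\mathbf P(\mathbf a)$ is the mean of $\mathcal B\mathbf F(\mathbf a)$ when $\mathbf B$ has i.i.d. Bernoulli$(1/K)$ entries.

The vector $\mathbf a$ has *weight at most $w$* if $a_l=1-p_l+p_lb_l$ with $p_l\in[0,1]$, $b_l\in\mathbb D$ and $\sum_lp_l\le w$. Let $\varphi(z)=|z|^2/2$ for $|z|\le1$ and $\varphi(z)=|z|-1/2$ otherwise. Deviations are measured by
$$\mathcal H(\boldsymbol\Delta)=K\varphi(\Delta_0)+\max_{J\subset\{1,\dots,n\},\ |J|\le K}\ \sum_{j\in J}\varphi(\Delta_j).$$
This function is convex and satisfies $\mathcal H(\boldsymbol\Delta+\boldsymbol\Delta')\le2\mathcal H(\boldsymbol\Delta)+2\mathcal H(\boldsymbol\Delta')$.

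**Lemma 3.** There are absolute constants $c,C$ with the following property. Let $0<\varepsilon\le c$, $L=\log\frac{en}{K\varepsilon}$ and $M=\lceil KL/\varepsilon\rceil$. Then some $\mathbf B\in\{0,1\}^{M\times n}$ satisfies both statements below.

(a) For every $w$ and every $\mathbf a$ of weight at most $w$, $\ \mathcal H(\mathcal B\mathbf F(\mathbf a)-\mathbf P(\mathbf a))\le C\varepsilon(K+w)$.

(b) If $\tilde F_1,\dots,\tilde F_M$ are independent random variables in $\mathbb D$, then $\mathcal H(\mathcal B(\tilde{\mathbf F}-\mathbb E\tilde{\mathbf F}))\le C\varepsilon K$ with probability at least $1-\varepsilon/n^2$.

*Proof.* The proof is given in Appendix C. ∎

The design and the estimator of Theorem 5 can now be described.

**Contrasts.** For independent copies $\xi_r$ of $\xi$, the variable $\xi_0-\frac1R\sum_{r=1}^R\xi_r$ converges in law to $\xi$. It is therefore asymmetric for some fixed $R$. In the symmetric case take $R=1$. Let $\zeta$ be this variable scaled to unit variance, and let $\psi$ be its characteristic function.

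Given a binary row $(B_{il})_l$, use $R+1$ sensing rows with the noisy state where $B_{il}=1$ and the noiseless state elsewhere. The same scaled combination of their measurements is the *contrast*
$$Z_i=\sum_lB_{il}\zeta_{il}x_l+n_i',\qquad n_i'\sim\mathcal N(0,\nu^2),\quad\nu=\sigma_n/\sigma_e,\tag{5}$$
where the $\zeta_{il}$ are independent copies of $\zeta$.

**Constants.** The function $\psi$ is twice continuously differentiable, with $\psi(u)=1-u^2/2+o(u^2)$. Fix $u_0\in(0,1]$ such that for $0<|u|\le u_0$,
$$|\psi(u)|\le e^{-u^2/4},\qquad\operatorname{Re}\psi''(u)\le-\tfrac12,\qquad\Big|1-\frac{1-\psi(u)}{u^2}\Big|\le1.\tag{6}$$
Fix $u_1>0$, $\rho\in(1,2]$ and $0<\gamma\le u_0^2/32$ such that $|\operatorname{Im}\psi|\ge2\gamma$ on $[u_1/\rho^2,u_1]$. The condition on $\operatorname{Im}\psi$ is dropped in the symmetric case.

Put $\Lambda=\max\{u_1,2/u_0,2/u_1\}$ and $\theta=u_0^2/200$. Let $\Gamma(a)\in\mathbb R^2$ be obtained by soft thresholding the real and imaginary parts of $1-a$ at level $\gamma$. A small constant $\varepsilon_0>0$ is chosen last.

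**Design.** The *levels* are $K=2,4,\dots,K_{\max}$, where $K_{\max}$ is the largest power of two not exceeding $s$. At level $K$ use the matrix of Lemma 3 with $\varepsilon_K=\varepsilon_0(K/s)^\alpha$. Form two independent contrasts $Z_i,Z_i'$ for each of its $M_K$ rows.

**Estimator.**

1. At each level put $\Theta_K(t)=M_K^{-1}\sum_i\min\{1,Z_i^2/t^2\}$ and $\tau_K=\inf\{t>0:\Theta_K(t)\le\theta\}$. If $\tau_2=0$, output $0$.
2. Put $t_0=\max\{\tau_{K_{\max}},\tau_2/n\}$ and $\mathcal T=\{\rho^rt_0:r=0,1,\dots\}\cap(0,\Lambda\tau_2]$. For $t\in\mathcal T$, let $K(t)$ be the smallest level with $\tau_K\le t$.
3. For $t\in\mathcal T$, compute $\hat{\mathbf f}=\mathcal B\big((e^{\mathrm iZ_i'/t})_i\big)$ at level $K=K(t)$. Let $\hat a_j(t)$ be the projection onto $\mathbb D$ of $(K-1)\hat f_j/(K\hat f_0-\hat f_j)$, or $0$ if the denominator vanishes. This estimates $\psi(x_j/t)$.
4. Let $\mathcal C$ consist of $0$ and those numbers $\pm(\Lambda+r/n)t_0$, $r=0,1,\dots$, that lie in $[-\tau_2,\tau_2]$. In the symmetric case keep only the nonnegative ones. Output
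$$\hat x_j\in\arg\min_{z\in\mathcal C}\sum_{t\in\mathcal T}t^2\big\|\Gamma(\hat a_j(t))-\Gamma(\psi(z/t))\big\|^2 .$$

Since $|\mathcal T|=O(\log n)$ and $|\mathcal C|=O(n^2)$, this takes polynomially many arithmetic operations and evaluations of $\psi$ and the exponential. The value of $\sigma_n$ is not used. Theorem 5 is proved in Appendix D.

### 4.3 Proof of Theorem 1

The lower bounds are Theorems 2 and 3.

For the first upper bound, take states $\mu^{+1},\mu^{-1}$ with means $a\ne a'$, and $n$ columns of a Hadamard matrix $\mathbf H$ of order between $n$ and $2n$. For each row $i$, subtract a measurement with states $(\mu^{-H_{ij}})_j$ from one with states $(\mu^{H_{ij}})_j$. The difference has mean $(a-a')(\mathbf H\mathbf x)_i$ and variance at most $2\bar\sigma^2\|\mathbf x\|^2$. After $R$ repetitions, least squares has mean squared error at most $C\|\mathbf x\|^2/R$. A constant $R$ gives (2).

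The second upper bound follows from Theorem 4, with $\delta/3$ in place of $\delta$, and Lemma 2.

In the third case some state has a nonzero odd cumulant of order at least three, so its error is asymmetric. Apply Theorem 5 with $\alpha=1/2$ and a large constant multiple $s'$ of $s$, padding $\mathbf x$ with zeros if $s'>n$. Then (4) and Lemma 2 give (2) with $O(s\log(en/s))$ rows. ∎

## 5 Further Analysis

### 5.1 Examples

In the table, $\mathrm{Ber}(q)$ is the Bernoulli law and $q\in(0,1)\setminus\{1/2\}$. The last three rows assume $n\ge s^{8k_1}$.

| Device | $k_0$ | $k_1$ | Order of $m^*$ |
|---|---|---|---|
| Exact entries, or i.i.d. additive errors as in [1] | $\infty$ | $\infty$ | $n$ |
| Gaussian gain errors: $\mathcal N(a,\sigma_e^2a^2)$, $-1\le a\le1$ | $2$ | $\infty$ | $n$ |
| Failing links: $0$ and $\mathrm{Ber}(1/2)$ | $2$ | $\infty$ | $n$ |
| Failing links: $0$ and $\mathrm{Ber}(q)$ | $2$ | $3$ | $s\log(en/s)$ |
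| The preceding device with i.i.d. Gaussian errors added | $2$ | $3$ | $s^2\log n+s^3$ |
| Flipped bits: $\mathrm{Ber}(q)$ and $\mathrm{Ber}(1-q)$ | $3$ | $3$ | $s^3\log n$ |
| $\mathrm{Ber}(1/7)$ and $\mathrm{Ber}(2/7)$ | $2$ | $5$ | $s^2\log n+s^5$ |

In the last row both third cumulants equal $30/343$, while the fifth cumulants $\kappa_3(1-12\kappa_2)$ differ.

**Remark 1.** Gaussian gain errors lose only the signs. By Theorem 5 they allow $|\mathbf x|$, and hence every nonnegative signal, to be estimated from $O(s\log(en/s))$ measurements.

**Remark 2.** Suppose that all errors of a device in the third case are multiplied by a factor $\lambda$. When $\sigma_n=0$, the bounds of Theorem 5 do not depend on $\lambda>0$. At $\lambda=0$ the order of $m^*$ jumps to $n$. With measurement noise, the term $s\sigma_n^2/\sigma_e^2$ in (3) bounds the price of a weak perturbation.

### 5.2 Comparison with Exact Measurements

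**Corollary 1.** Let $1<p<2$, $\sigma_n=0$, and consider signals with $\|\mathbf x\|_{\ell_p}\le1$.

(a) In the first case of Theorem 1, let $m\le n/12$. For every design and estimator, some such signal has, with probability at least $1/2$,
$$\|\hat{\mathbf x}-\mathbf x\|\ge\tfrac17\min\{1,n^{1-1/p}m^{-1/2}\}.$$

(b) In the third case, one design with $m\le Cs\log(en/s)$ gives $\|\hat{\mathbf x}-\mathbf x\|\le Cs^{1/2-1/p}$ for each such signal, with probability at least $1-1/(10n)$.

*Proof.* In Theorem 2, $\eta\le\sqrt{3m/n}\le1/2$. Hence $\|\mathbf h\|\ge1/2$ and $\|\mathbf h\|_{\ell_p}\le\sqrt2+\sqrt{3m}\,n^{1/p-1}$. The indistinguishable signals $\pm\mathbf h/\|\mathbf h\|_{\ell_p}$ prove (a). For (b), use $x_l^*\le l^{-1/p}$ in (3) with $2/p-1<\alpha<1$. ∎

For exact measurements, (a) is the classical Gelfand width bound [6]. The rate in (b) is that of best $s$-term approximation. For $p=3/2$, no exact matrix with fewer than $n^{2/3}$ rows achieves a worst-case error below $1/7$ when $n$ is large. A matrix with randomly failing links achieves $O((\log n/m)^{1/6})$.

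This is consistent with the small CCRB gain found in [1]. That bound concerns exactly sparse signals, which $\mathbf A\mathbf x$ already identifies. The gain here comes from nearly sparse signals that $\mathbf A$ cannot distinguish.

## 6 Conclusion

The number of measurements needed for $\ell_2$ sparse approximation under independent matrix perturbation has been classified. A perturbation removes the linear barrier for fixed matrices exactly when one of its odd cumulants depends on the state of the entry. If a noiseless state is also available, ignorance of the realized matrix costs only a constant factor in the number of measurements.

Several questions remain. The second case of Theorem 1 is not settled for $n<s^{8k_1}$, and the dependence on $\delta$ has not been optimized. The designs are obtained by the probabilistic method, so explicit ones would be of interest. Correlated perturbations, such as basis mismatch, and perturbations of unknown law are not covered.

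## Appendix A: Proof of Theorem 3

**Reduction to decoding.** Put $\eta=10^{-4}/C_0$. Take $d$ disjoint groups of coordinates. In group $a$, let $\mathbf u_{a,1},\dots,\mathbf u_{a,Q}$ be orthogonal vectors of a common norm in $[0.99/\sqrt d,1/\sqrt d]$. Draw independent uniform labels $(\epsilon_a,q_a)\in\{\pm1\}\times\{1,\dots,Q\}$, and set
$$\mathbf x'=\sum_a\epsilon_a\mathbf u_{a,q_a},\qquad\mathbf x=\mathbf x'+\mathbf g,$$
where $\mathbf g$ is independent and $\mathbb E\|\mathbf g\|^2=\eta^2$. Suppose that $\|\mathbf x'-\mathbf x'_{[s]}\|\le\eta$ always.

With probability at least $0.89$, the event in (2) holds and $\|\mathbf g\|\le10\eta$. Then
$$\|\hat{\mathbf x}-\mathbf x'\|\le11C_0\eta+\delta(1+10\eta)+10\eta\le0.26 .$$
Decode each label by the nearest candidate in its group. Each wrong label contributes at least $0.49/d$ to the squared error, so at most a fraction $0.14$ are wrong on this event. The average error probability of a label is thus at most $1/4$.

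**Part (a).** Take $d=s$ and $Q=\lfloor n/s\rfloor$. Let the $\mathbf u_{a,q}$ be distinct coordinate vectors divided by $\sqrt s$, and let $\mathbf g\sim\mathcal N(0,\eta^2\mathbf U/n)$. Then $\operatorname{Cov}(\mathbf x')\preceq2\mathbf U/n$.

Given $\boldsymbol\Phi$, the observation is equivalent to an orthogonal projection of $\mathbf x$ of rank at most $m$. Its mutual information with the labels is therefore at most $\frac m2\log(1+2/\eta^2)$.

By independence of the labels, Fano's inequality and convexity, this information is at least $s\,\mathrm{kl}(\frac34\|\frac1{2Q})\ge cs\log(2Q)$, where $\mathrm{kl}$ is the binary relative entropy. Since $2Q\ge\max\{2,n/s\}$, part (a) follows.

**A moment bound.** The following estimate is standard; see [19]. Let $V,V'$ be centered and sub-Gaussian with parameter $\omega$, with equal moments of all orders below $k\ge2$. Let $W$ be an independent standard normal variable. Then
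$$\mathrm{KL}(V+W\,\|\,V'+W)\le C_k\omega^{2k}.\tag{7}$$

To see this, note that the density of $V+W$ relative to that of $W$ is $\mathbb Ee^{yV-V^2/2}=\sum_j\mathbb E[V^j]\,\mathrm{He}_j(y)/j!$. The corresponding density for $V'$ is at least $e^{-\omega^2/2}$ by Jensen's inequality. By orthogonality of the Hermite polynomials,
$$\mathrm{KL}\le\chi^2\le e^{\omega^2/2}\sum_{j\ge k}(\mathbb EV^j-\mathbb EV'^j)^2/j! .$$
As $\mathbb E|V|^j\le(C\omega\sqrt j)^j$, this proves (7) for $\omega\le c$. For $\omega>c$, take $V,V'$ independent. Joint convexity gives $\mathrm{KL}\le\frac12\mathbb E(V-V')^2\le\omega^2$, which again implies (7).

**Part (b).** It may be assumed that $n$ is large and that
$$m\le s^{k_0}\log n+s^{k_1}\le2n^{1/8}\log n.$$
Put $d=\lfloor s/2\rfloor$, $Q=\lfloor n^{1/4}\rfloor$ and $N=\lfloor n/(4dQ)\rfloor$. Take $dQ$ disjoint blocks of $2N$ coordinates, indexed by $(a,q)$. The set $I$ of remaining coordinates has $|I|\ge n/2$.

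Since $d\le n^{1/24}$, one has $mdQ/N\to0$. Lemma 1 gives a single paired $\mathbf h\in\mathbb R^{2N}$, with $\|\mathbf h\|\le1$ and within $\eta$ of some $\mathbf f_j$, that is annihilated by all $dQ$ corresponding submatrices of $\mathbf A$. Let $\mathbf u_{a,q}$ equal $\mathbf h/\sqrt d$ on block $(a,q)$ and zero elsewhere. The reduction applies, and $\mathbf A\mathbf x'=0$. Let $\mathbf g$ be supported on $I$ with law $\mathcal N(0,\eta^2\mathbf U/|I|)$.

Let $\boldsymbol\Pi$ be the projector onto the row space of $\mathbf A_I$. Then
$$\boldsymbol\Phi_I\boldsymbol\Phi_I^{\mathrm T}\succeq\boldsymbol\Phi_I(\mathbf U-\boldsymbol\Pi)\boldsymbol\Phi_I^{\mathrm T}=\mathbf E_I\mathbf E_I^{\mathrm T}-\mathbf E_I\boldsymbol\Pi\mathbf E_I^{\mathrm T}.$$
The first matrix on the right has mean at least $\underline\sigma^2|I|\mathbf U$, and its mean squared Frobenius deviation is at most $Cm^2|I|$. The second has expected trace at most $\bar\sigma^2m^2$. Because $m^2=o(n)$, it follows that $\boldsymbol\Phi_I\boldsymbol\Phi_I^{\mathrm T}\succeq\frac12\underline\sigma^2|I|\mathbf U$ with probability $1-o(1)$.

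Given $\boldsymbol\Phi_I$, the vector $\boldsymbol\Phi\mathbf g$ is Gaussian with covariance $\eta^2\boldsymbol\Phi_I\boldsymbol\Phi_I^{\mathrm T}/|I|$. Its law is therefore within $o(1)$ in total variation of that of an independent sum $\mathbf w+\mathbf w'$, where $\mathbf w\sim\mathcal N(0,\frac12\eta^2\underline\sigma^2\mathbf U)$. Moreover, $\boldsymbol\Phi\mathbf g$ is independent of the labels and of $\mathbf E\mathbf x'$. Thus some label $(\epsilon_a,q_a)$ can be decoded with error probability at most $0.3$ from
$$y_i'=\sum_{b}\epsilon_bV_{i,b,q_b}+w_i,\qquad V_{i,b,q}=(\mathbf E\mathbf u_{b,q})_i .$$

Each $V_{i,a,q}$ is centered and sub-Gaussian with parameter $\bar\sigma/\sqrt d$. For $k\ge2$, its $k$th cumulant is $d^{-k/2}\sum_j\kappa_k(\mu_{ij})h_j^k$, the sum running over the block. For odd $k<k_1$ this vanishes, because $\mathbf h$ is paired. For $k<k_0$ it does not depend on $q$.

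Fix all the other labels, and use (7), data processing and independence of the rows. Changing $\epsilon_a$ gives a KL divergence of at most $Cmd^{-k_1}$. Changing $q_a$ gives at most $Cmd^{-k_0}$. Pinsker's inequality for $\epsilon_a$ and Fano's inequality for $q_a$, each with everything else revealed, now give
$$Cmd^{-k_1}\ge0.32,\qquad Cmd^{-k_0}\ge0.7\log Q-\log2 .$$
This proves (b). ∎

## Appendix B: Proof of Theorem 4

Put $\varsigma^2=\|\mathbf x\|^2+\sigma_n^2$. Let $\ell$ be a large constant multiple of $s$.

**Measuring a power of the signal.** Let $k\in\{k_0,k_1\}$, and let $Y_1,\dots,Y_k$ be independent copies of a sub-Gaussian variable $Y$. With $\omega=e^{2\pi\mathrm i/k}$, Good's formula [17] states that
$$\kappa_k(Y)=\tfrac1k\,\mathbb E\Big(\sum_{r=1}^k\omega^rY_r\Big)^k .$$
It follows by expanding the moment generating function, since $\sum_r\omega^{rj}=0$ for $0<j<k$. The statistic inside the expectation is unchanged if a constant is added to all $Y_r$.

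Choose states $\mu^{\pm1}$ with different $k$th cumulants. By Hoeffding's inequality, for every $M$ there is $\mathbf H\in\{\pm1\}^{M\times n}$ such that all off-diagonal entries of $\mathbf H^{\mathrm T}\mathbf H/M$ are at most $\varrho=3\sqrt{\log n/M}$ in magnitude.

For each $i$, take $k$ measurements with states $(\mu^{H_{ij}})_j$ and $k$ with states $(\mu^{-H_{ij}})_j$. Subtract the real parts of the two cumulant statistics and divide by $\kappa_k(\mu^{+1})-\kappa_k(\mu^{-1})$. The cumulant of the measurement noise cancels. This gives independent variables $u_i$ with
$$\mathbb E\mathbf u=\mathbf H\mathbf z,\qquad z_j=x_j^k,\qquad\operatorname{Var}u_i\le C\varsigma^{2k}.$$

**Locations.** Take $k=k_0$ and $\hat{\mathbf z}=\mathbf H^{\mathrm T}\mathbf u/M$. The bias of each entry is at most $\varrho\|\mathbf z\|_{\ell_1}\le\varrho\varsigma^k$. Symmetrization and the maximal inequality for Rademacher sums give
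$$\mathbb E\|\hat{\mathbf z}-\mathbb E\hat{\mathbf z}\|_{\ell_\infty}\le\frac{2\sqrt{2\log2n}}{M}\,\mathbb E\|\mathbf u-\mathbb E\mathbf u\|\le C\varrho\varsigma^k .$$
With $M=\lceil C\ell^{k_0}\log n\rceil$, it follows that with probability at least $0.99$,
$$\big||\hat z_j|^{1/k}-|x_j|\big|\le\varsigma/\sqrt\ell\quad\text{for all }j.$$
Condition on such an outcome, and let $J$ index the $\min\{\ell,n\}$ largest $|\hat z_j|$. If $j\notin J$, then $\ell$ entries of $\mathbf x$ have magnitude at least $|x_j|-2\varsigma/\sqrt\ell$. Hence $|x_j|\le3\varsigma/\sqrt\ell$.

**Signed values.** Use new rows with $k=k_1$ and $M=\lceil36\ell^2\log n+\ell^k\rceil$, so that $\varrho\le1/(2\ell)$. The matrix $\mathbf G=\mathbf H_J^{\mathrm T}\mathbf H_J/M$ then has all eigenvalues at least $1/2$. Put $\tilde{\mathbf z}_J=\mathbf G^{-1}\mathbf H_J^{\mathrm T}\mathbf u/M$.

Each entry of $\mathbf H_J^{\mathrm T}\mathbf u/M-\mathbf G\mathbf z_J$ has variance at most $C(\varsigma^2/\ell)^k$. Its mean has magnitude at most
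$$\varrho\|\mathbf z_{J^c}\|_{\ell_1}\le\frac{\varsigma^2}{2\ell}\Big(\frac{3\varsigma}{\sqrt\ell}\Big)^{k-2}.$$
Therefore $\|\tilde{\mathbf z}_J-\mathbf z_J\|^2\le C\ell(\varsigma^2/\ell)^k$ with probability at least $0.99$.

Let $\tilde x_j$ be the real $k$th root of $\tilde z_j$ for $j\in J$, and zero otherwise. Since $k$ is odd, $|\tilde x_j-x_j|^k\le2^{k-1}|\tilde z_j-z_j|$ on $J$. For $|S|\le s$, Hölder's inequality gives
$$\|(\tilde{\mathbf x}-\mathbf x)_S\|^2\le C(s/\ell)^{1-1/k}\varsigma^2+9(s/\ell)\varsigma^2 .$$
This is at most $\delta^2\varsigma^2$ when $\ell/s$ is large enough. As $k_0\ge2$, the two stages use $O(s^{k_0}\log n+s^{k_1})$ rows. ∎

## Appendix C: Proof of Lemma 3

**Test vectors.** Let $\mathcal G=\mathbb D\cap\frac\varepsilon2(\mathbb Z+\mathrm i\mathbb Z)$. Then $|\mathcal G|\le25/\varepsilon^2$. Every point of $\mathbb D$ is within $\varepsilon$ of a point of $\mathcal G$ of no larger modulus.

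Let $\mathcal V$ be the set of $\mathbf v\in\mathcal G^{n+1}$ with at most $K$ nonzero entries among $v_1,\dots,v_n$. Then $\log|\mathcal V|\le CKL$. Write
$$\langle\mathbf v,\boldsymbol\Delta\rangle=\operatorname{Re}\Big(K\bar v_0\Delta_0+\sum_{j\ge1}\bar v_j\Delta_j\Big),\qquad\|\mathbf v\|_K^2=\langle\mathbf v,\mathbf v\rangle .$$
For $C_1\ge1$ and $\varepsilon\le1/(8C_1)$,
$$\langle\mathbf v,\boldsymbol\Delta\rangle\le C_1\|\mathbf v\|_K^2+r\ \text{ for all }\mathbf v\in\mathcal V\quad\Longrightarrow\quad\mathcal H(\boldsymbol\Delta)\le8C_1(r+\varepsilon K).\tag{8}$$
Indeed, for $z\in\mathbb C$, round $z/(2C_1\max\{1,|z|\})$ to $v\in\mathcal G$ as above. Since $|z|\le\varphi(z)+1/2$,
$$\operatorname{Re}(\bar vz)-C_1|v|^2\ge\frac{\varphi(z)}{4C_1}-\varepsilon|z|\ge\frac{\varphi(z)}{8C_1}-\frac\varepsilon2 .$$
Summing over a maximizing set $J$, and over the index $0$ with weight $K$, proves (8).

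**A concentration bound.** Draw $\mathbf B$ with i.i.d. Bernoulli$(1/K)$ entries, and fix $\mathbf v\in\mathcal V$. For a generic row $(B_j)_j$, put $G=|v_0|+\sum_j|v_j|B_j$. Let $D$ be the number of $j\ge1$ with $v_jB_j\ne0$. Then
$$G\le1+D,\qquad G^2\le(1+D)\Big(|v_0|^2+\sum_j|v_j|^2B_j\Big).$$
Even conditionally on one $B_j$ being $1$, the count $D$ is stochastically dominated by $1+\mathrm{Bin}(K,1/K)$. Hence $\mathbb E[G^2e^{3G}]\le C\|\mathbf v\|_K^2/K$.

For any real function $W$ of the row with $|W|\le3G$, it follows that
$$\log\mathbb Ee^{W-\mathbb EW}\le\tfrac12\mathbb E[W^2e^{|W|}]\le C\|\mathbf v\|_K^2/K.$$
Since $K/M\le\varepsilon/L$, Markov's inequality gives, with probability at least $1-e^{-\lambda}$,
$$\frac KM\sum_i(W_i-\mathbb EW)\le C\|\mathbf v\|_K^2+\frac{\varepsilon\lambda}L.\tag{9}$$

**Vectors equal to one outside a set.** Let $T\subset\{1,\dots,n\}$, and let $\mathbf a'$ have entries in $\mathcal G$ on $T$ and equal to $1$ elsewhere. For a generic row define
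$$W(\mathbf a)=\operatorname{Re}\Big(F(\mathbf a)\big(\bar v_0+\textstyle\sum_j\bar v_jB_j\big)\Big),\qquad Y=G\min\Big\{2,\varepsilon\sum_{l\in T}B_l\Big\}.$$
Apply (9) to $W(\mathbf a')+Y$, whose magnitude is at most $3G$.

The number of triples $(\mathbf v,T,\mathbf a')$ with $|T|=t$ is at most $e^{C_2(K+t)L}$, because $t\log(en/t)\le(K+t)\log(en/K)$. Take $\lambda=(C_2+2)(K+t)L$. Also apply (9) to $\min\{G,G^2\}$ with $\lambda=(C_2+2)KL$. The failure probabilities sum to less than one, so some $\mathbf B$ satisfies all these inequalities. Fix it. In particular,
$$\frac KM\sum_i\min\{G_i,G_i^2\}\le C\|\mathbf v\|_K^2+C\varepsilon K\qquad(\mathbf v\in\mathcal V).\tag{10}$$

Now let $\mathbf a\in\mathbb D^n$ equal $1$ outside $T$, and round it to $\mathbf a'$ on $T$. Telescoping the product gives $|W(\mathbf a)-W(\mathbf a')|\le Y$, so
$$W(\mathbf a)\le W(\mathbf a')+Y\le W(\mathbf a)+2Y.$$
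Moreover, $\mathbb EY\le\varepsilon\,\mathbb E[(1+D)\sum_{l\in T}B_l]\le3\varepsilon|T|/K$. Hence
$$\langle\mathbf v,\mathcal B\mathbf F(\mathbf a)-\mathbf P(\mathbf a)\rangle=\frac KM\sum_i\big(W_i(\mathbf a)-\mathbb EW(\mathbf a)\big)\le C\|\mathbf v\|_K^2+C\varepsilon(K+|T|).$$
By (8),
$$\mathcal H(\mathcal B\mathbf F(\mathbf a)-\mathbf P(\mathbf a))\le C\varepsilon(K+|T|).\tag{11}$$

**Part (a).** The passage to general $\mathbf a$ uses random sparsification in the manner of Maurey [18]. Independently for each $l$, put $\tilde a_l=b_l$ with probability $p_l$ and $\tilde a_l=1$ otherwise. The map $\mathbf a\mapsto\mathcal B\mathbf F(\mathbf a)-\mathbf P(\mathbf a)$ is affine in each coordinate separately, so its value at $\mathbf a$ equals its expected value at $\tilde{\mathbf a}$. Convexity of $\mathcal H$ and (11) give (a).

**Part (b).** Write $\langle\mathbf v,\mathcal B(\tilde{\mathbf F}-\mathbb E\tilde{\mathbf F})\rangle=\frac KM\sum_iX_i$. The $X_i$ are independent and centered, and $X_i$ lies in an interval of length $2G_i$. Thus
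$$\log\mathbb Ee^{X_i}\le\min\{2G_i,G_i^2/2\}.$$
Use (10), Markov's inequality and a union bound over $\mathcal V$. The hypothesis of (8) then holds with $r=C\varepsilon K$, except with probability $e^{-KL}$. Finally, $e^{-KL}=(K\varepsilon/(en))^K\le\varepsilon/n^2$ for $2\le K\le n$. ∎

## Appendix D: Proof of Theorem 5

The number of measurements is $2(R+1)\sum_KM_K$, and
$$M_K\le Cs(K/s)^{1-\alpha}\big(\log(en/s)+\log(s/K)\big).$$
Summing over the levels gives $m\le Cs\log(en/s)$.

The case $\mathbf x=0$, $\nu=0$ is trivial and is excluded. Define
$$N(t)=\sum_l\min\{1,x_l^2/t^2\},\qquad\mathrm{tail}(u)=\sum_{l>u}(x_l^*)^2,\qquad\nu_*^2=\nu^2+\|\mathbf x\|^2/n^2 .$$
The constants in Steps 1 and 2 do not depend on $\varepsilon_0$.

**Step 1: the scales.** It is shown that, except with probability $C\varepsilon_0/n^2$ per level,
$$N(t)\le K/4\ \text{ for all positive }t\ge\tau_K,\qquad\nu^2\le\tau_K^2\le C\Big(\frac{\mathrm{tail}(c_1K)}K+\nu_*^2\Big),\tag{12}$$
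where $c_1=\theta/32$.

Fix $t>0$. Let $r_i^2=\sum_lB_{il}x_l^2$ and $q_i=\min\{1,r_i^2/t^2\}$. Then
$$\frac{u_0^2}{16}q_i\le\mathbb E\min\{1,Z_i^2/t^2\}\le q_i+\frac{\nu^2}{t^2}.$$
The upper bound is Jensen's inequality. For the lower bound put $\omega=u_0/\max\{t,r_i\}$. One has $1-\cos\omega Z_i\le2\min\{1,Z_i^2/t^2\}$, and (6) gives $\mathbb E\cos\omega Z_i\le e^{-u_0^2q_i/4}$.

Let $a_l=1-\min\{1,x_l^2/t^2\}$. This vector has weight at most $N(t)$, and $q_i/2\le1-F_i(\mathbf a)\le q_i$. With $f(t)=1-(\mathcal B\mathbf F(\mathbf a))_0$, it follows that
$$\frac{u_0^2}{16}f(t)\le\mathbb E\Theta_K(t)\le2f(t)+\frac{\nu^2}{t^2}.$$
If $N(t)\le K$, Lemma 3(a) gives
$$1-e^{-N(t)/K}-C\sqrt{\varepsilon_0}\le f(t)\le N(t)/K+C\sqrt{\varepsilon_0}.$$

For small $\varepsilon_0$, consider three deterministic values of $t$.

- At a point with $N(t)=K/4$, if one exists, $f(t)\ge1/5$. Hence $\mathbb E\Theta_K(t)>2\theta$.
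- At $t=\nu$, if $\nu>0$, one has $\mathbb E\cos(Z_i/\nu)\le e^{-1/2}$. Hence $\mathbb E\Theta_K(\nu)\ge0.19>2\theta$.
- At $t^2=(32/\theta)(\mathrm{tail}(c_1K)/K+\nu_*^2)$, one has $N(t)\le c_1K+\mathrm{tail}(c_1K)/t^2\le\theta K/16$. Hence $\mathbb E\Theta_K(t)\le\theta/2$.

Since $M_K\ge2\log n/\varepsilon_0$, Hoeffding's inequality places $\Theta_K$ within $\theta/2$ of its mean at these points, with the stated probability. Both $\Theta_K$ and $N$ are continuous and nonincreasing, and $N(t)\to0$ as $t\to\infty$. This proves (12).

From now on, condition on the contrasts $Z_i$, with (12) holding at all levels. The $Z_i'$ are independent of them. At $K=2$, (12) gives $\|\mathbf x\|_{\ell_\infty}\le\tau_2$. In particular, the output is exact if $\tau_2=0$, so assume $\tau_2>0$.

Put $\beta_K^2=\mathrm{tail}(c_1K/2)/K+\nu_*^2$. If $K(t)=K>2$, then $t<\tau_{K/2}$. If $K(t)=2$, then $t\le\Lambda\tau_2$. The grid $\mathcal T$ is geometric, and $\tau_2^2/n^2\le C\nu_*^2$. Therefore
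$$\sum_{t\in\mathcal T:\,K(t)=K}t^2\le C\beta_K^2,\qquad t_0^2\le C\beta_{K_{\max}}^2.\tag{13}$$

**Step 2: one frequency.** Fix $t\in\mathcal T$, and put $K=K(t)$ and $a_l=\psi(x_l/t)$. By the last inequality in (6) and convexity of $\mathbb D$, one can write $\psi(u)=1-p+pb$ with $p=\min\{1,u^2/u_0^2\}$ and $b\in\mathbb D$. Thus $\mathbf a$ has weight at most $N(t)/u_0^2\le CK$. Since $|1-\psi(u)|\le\min\{2,u^2/2\}$, also
$$\sum_l|1-a_l|\le2N(t)\le K/2.\tag{14}$$

By (5), $\mathbb Ee^{\mathrm iZ_i'/t}=\chi F_i(\mathbf a)$, where $\chi=e^{-\nu^2/(2t^2)}\in[e^{-1/2},1]$. Put $\boldsymbol\Delta=\hat{\mathbf f}-\chi\mathbf P(\mathbf a)$. The two parts of Lemma 3 give $\mathcal H(\boldsymbol\Delta)\le C\varepsilon_KK$, except with probability $\varepsilon_0/n^2$. There are $O(\log n)$ levels and frequencies, so the total failure probability is at most $1/(10n)$ for small $\varepsilon_0$.

Let $\pi_j=\prod_{l\ne j}(1-(1-a_l)/K)$. By (14), $|1-\pi_j|\le1/2$, so $|\chi\pi_j|\ge0.3$. The definitions give $P_j=a_j\pi_j$ and $KP_0-P_j=(K-1)\pi_j$. Hence
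$$\hat f_j=a_j\chi\pi_j+\Delta_j,\qquad\Big|\frac{K\hat f_0-\hat f_j}{K-1}-\chi\pi_j\Big|\le2|\Delta_0|+|\Delta_j|.$$
If $|\Delta_0|+|\Delta_j|\le1/20$, then $|\hat a_j(t)-a_j|\le C(|\Delta_0|+|\Delta_j|)$. In every case $|\hat a_j(t)-a_j|\le2$. Thus $|\hat a_j(t)-a_j|^2\le C(\varphi(\Delta_0)+\varphi(\Delta_j))$, and
$$\sum_{j\in J}|\hat a_j(t)-a_j|^2\le C\varepsilon_KK\qquad(|J|\le K).\tag{15}$$

The vectors $\Gamma(\hat a_j(t))$ and $\Gamma(a_j)$ both vanish unless $|1-a_j|>\gamma/2$ or $|\hat a_j(t)-a_j|>\gamma/2$. By (14), the first condition holds for at most $K/\gamma$ indices. By (15), the second holds for fewer than $K$ indices when $\varepsilon_0$ is small.

Split these indices into a bounded number of sets of size at most $K$ and apply (15). As $\Gamma$ is $1$-Lipschitz, every index set $S$ satisfies
$$\sum_{j\in S}\|\Gamma(\hat a_j(t))-\Gamma(a_j)\|^2\le C\min\{|S|,K(K/s)^\alpha\}.\tag{16}$$

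**Step 3: inversion.** Put $\Psi(z)=(t\,\Gamma(\psi(z/t)))_{t\in\mathcal T}$. It is claimed that
$$|z-z'|\le C\|\Psi(z)-\Psi(z')\|\qquad(z,z'\in\mathcal C).\tag{17}$$
Assume $|z|\ge|z'|$ and $z\ne0$, so that $\Lambda t_0\le|z|\le\tau_2$. By the choice of $\Lambda$, for each $\bar u\in\{u_0,u_1\}$ there is $t\in\mathcal T$ with $|z|/t\in[\bar u/\rho,\bar u]$.

First take $\bar u=u_0$, and put $u=|z|/t$, $u'=|z'|/t$ and $g=1-\operatorname{Re}\psi$. By (6), $g(u)-g(u')\ge(u^2-u'^2)/4$ and $g(u)\ge u_0^2/16\ge2\gamma$. Consequently
$$t\big[(g(u)-\gamma)_+-(g(u')-\gamma)_+\big]\ge\frac t2\big(g(u)-g(u')\big)\ge\frac{u_0}{16}(|z|-|z'|).$$
This proves (17) unless $z$ and $z'$ have opposite signs and $|z'|>|z|/\rho$.

In that remaining case take $\bar u=u_1$. Both $|z|/t$ and $|z'|/t$ lie in $[u_1/\rho^2,u_1]$, and $\operatorname{Im}\psi$ is odd. The corresponding components of $\Psi(z)$ and $\Psi(z')$ therefore differ by at least $2\gamma t\ge\gamma|z-z'|/u_1$. This proves (17).

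For symmetric $\xi$ the candidates are nonnegative, so the remaining case does not arise. There $\Psi$ is even, and $x_j$ is to be replaced by $|x_j|$ below.

Round $x_j$ towards zero to $\bar x_j\in\mathcal C$. Then
$$|x_j-\bar x_j|^2+\|\Psi(x_j)-\Psi(\bar x_j)\|^2\le C\min\{x_j^2,t_0^2\}.$$
If $|x_j|<\Lambda t_0$, this holds because $\bar x_j=0$ and $\|\Psi(x_j)\|^2\le\sum_tt^2\min\{4,x_j^4/t^4\}\le Cx_j^2$. Otherwise it holds because $|x_j-\bar x_j|\le t_0/n$, $|\psi'|\le1$ and $|\mathcal T|\le C\log n$.

Let $\hat\Psi_j=(t\,\Gamma(\hat a_j(t)))_{t\in\mathcal T}$. The minimizing property of $\hat x_j$ gives $\|\Psi(\hat x_j)-\Psi(\bar x_j)\|\le2\|\hat\Psi_j-\Psi(\bar x_j)\|$. With (17),
$$|\hat x_j-x_j|^2\le C\|\hat\Psi_j-\Psi(x_j)\|^2+C\min\{x_j^2,t_0^2\}.$$

**Step 4: summation.** By (12), $\sum_{j\in S}\min\{x_j^2,t_0^2\}\le t_0^2\min\{|S|,K_{\max}\}$. Combining this with (13), (16) and $K_{\max}>s/2$ yields
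$$\|(\hat{\mathbf x}-\mathbf x)_S\|^2\le C\sum_K\beta_K^2\min\{|S|,K(K/s)^\alpha\}.\tag{18}$$

For $S=\{1,\dots,n\}$, the right side is at most
$$C\sum_K(K/s)^\alpha\,\mathrm{tail}(c_1K/2)+Cs\nu_*^2.$$
The term $(x_l^*)^2$ occurs only at levels $K<2l/c_1$, so its coefficient is at most $C\min\{1,(l/s)^\alpha\}$. Also $s\nu_*^2\le s\nu^2+s^{-\alpha}\|\mathbf x\|^2$. This proves (3).

For general $S$, one has $\beta_K^2\le2(\|\mathbf x\|^2+s\nu^2)/K$. Summing two geometric series, split where their terms cross, gives
$$\sum_K\min\{|S|/K,(K/s)^\alpha\}\le C(|S|/s)^{\alpha/(1+\alpha)}.$$
Substitution in (18) proves (4). ∎
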